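# Horizon-free Reinforcement Learning with Wasserstein Non-expansive Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for Lipschitz Markov decision processes (MDPs) contain a smoothing bias that accumulates over the horizon $H$. Without contraction, they are vacuous unless the number of episodes $K$ exceeds a power of $H$. We remove this restriction for time-homogeneous systems with finitely many actions that move in small steps. Suppose the kernel is $(1+O(1/H))$-Lipschitz in the Wasserstein distance $W_2$, steps have mean length $O(1/H)$, and the visited states lie in a set of covering dimension $d$. We attain regret $\widetilde O(HK^{1-1/(3d+6)})$, where $H$ enters only as the scale of the return. The noise law is arbitrary, and walls and dry friction are allowed. The coefficient $3$ is optimal: we prove a lower bound $\widetilde\Omega(HK^{1-1/(3d-2)})$. With larger exponents, the upper bound extends to diffusive steps and to $W_p$ for every $p>1$. For $W_1$, the distance used in the literature, every algorithm has linear regret. The main tool is a dimension-free theorem showing that repeating each action for many steps loses little.

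**Keywords:** Reinforcement learning, regret bound, planning horizon, Wasserstein distance, action repetition

## 1 Introduction

Reinforcement learning (RL) in continuous spaces relies on sharing data between nearby states. If the optimal value function is $L_V$-Lipschitz, sharing at bandwidth $\sigma$ adds a term of order $L_VHK\sigma$ to the regret. This term appears in the analyses of both kernel smoothing (Domingues et al. 2021) and discretized Q-learning (Song and Sun 2019).

Long et al. (2026) recently reduced the horizon dependence of kernel smoothing by means of Bernstein bonuses. They assume that the kernel is a strict contraction in $W_1$, which keeps $L_V$ bounded. They also observe that their bound becomes trivial when $H$ is large relative to $K$, and ask what is possible in that regime.

A common source of long horizons is the fast control of a physical system. Such a system barely moves in one step, so its Lipschitz constant is $1+O(1/H)$ and it does not contract. Then $L_V$ is of order $H$, the bandwidth must be smaller than $1/H$, and the number of cells exceeds $H^d$. Existing theory therefore suggests that acting more often makes a task much harder to learn. In finite time-homogeneous MDPs, by contrast, the horizon is known to cost almost nothing.

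We ask whether a Wasserstein Lipschitz condition and small steps suffice to remove the horizon in continuous spaces. The difficulty is that the condition is one-sided. Nearby states cannot separate, but they may approach each other abruptly, so their velocities need not be close.

**Table 1.** Regret with finitely many actions, omitting logarithms. The first three rows also omit $L_V$ and allow time-dependent kernels.

| Work | Assumption | Regret |
|---|---|---|
| Domingues et al. (2021) | $W_1$-Lipschitz | $H^3K^{2d/(2d+1)}$ |
| Song and Sun (2019) | Lipschitz $Q^*$ | $H^{5/2}K^{(d+1)/(d+2)}$ |
| Long et al. (2026) | $W_1$-contractive | $H^{1+1/(d+2)}K^{2d/(2d+1)}$ |
| Theorem 4 | $W_2$ non-expansive, bounded mean speed | $HK^{1-1/(3d+6)}$ |
| Theorem 5(a), lower bound | the same | $HK^{1-1/(3d-2)}$ |
| Theorem 5(b), lower bound | the same with $W_1$ | $HK$ |

Our contributions are the following.

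1. We prove a horizon-free regret bound for kernels that are non-expansive in $W_p$, for any $p>1$. After division by $H$, the bound depends neither on $H$ nor on the ambient dimension. We know of no earlier bound of this kind under a Wasserstein condition and moment bounds alone.
2. We show that $p>1$ is necessary. For $p=2$ and bounded mean speed, the optimal sample-complexity exponent is $3d+O(1)$, compared with $d+2$ at a fixed horizon.
3. We bound the loss from holding each action for $m$ steps in terms of $m/H$. For bounded mean speed the exponent is optimal.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 states the results, Section 6 explains the ideas, and Section 7 lists what remains open. All proofs are in the appendices.

## 2 Related works

**RL in metric spaces.** Besides the works above, Sinclair et al. (2023) obtain instance-dependent bounds by adaptive discretization. These also depend on $H$ through $L_V$. Maran et al. (2024) show that a transition Lipschitz constant fixed above $1$ forces regret exponential in $H$. Our learning step adapts Jin et al. (2018) and Song and Sun (2019).

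**Horizon-free RL.** Jiang and Agarwal (2018) asked whether long horizons are statistically harder once the return is normalized. For finite time-homogeneous MDPs, they essentially are not (Zhang et al. 2021; Li et al. 2021; Zhou et al. 2026). These results do not transfer by discretization, because the required resolution depends on $H$.

**Small time steps.** Croissant et al. (2023) treat Lipschitz drifts with known non-degenerate Gaussian noise. Jin et al. (2025) treat Lipschitz elliptic diffusions at a fixed time step. Blanchet et al. (2026) study frequency-uniform regret for diffusions, and Guo et al. (2026) study finite MDPs with Poisson decision times. We assume no Lipschitz coefficients, no ellipticity and no particular noise law.

**Action repetition.** Metelli et al. (2020) analyze action persistence in discounted Lipschitz MDPs. For diffusions with Lipschitz coefficients, Krylov (1999) showed that controls held for time $\delta$ lose $O(\delta^{1/6})$. Jakobsen et al. (2019) improved this to $O(\delta^{1/4})$. Theorem 7 gives the latter rate for finite action sets under the Wasserstein condition alone. Its deterministic antecedent is the Trotter formula for monotone operators (Brezis and Pazy 1970). Our coupling borrows the guide process of Krasovskii and Subbotin (1988) and the stack representation of rewards in bandits (Lattimore and Szepesvári 2020).

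## 3 Problem formulation

Write $|\cdot|$ for the Euclidean norm and $\tau=1/H$. The state space $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter at most $1$, and $\Pi$ is the projection onto it. The dimension $n$ is arbitrary. There are $A<\infty$ actions. The kernel $P(\cdot\,|s,a)$ and the reward $r(s,a)\in[0,1]$ do not depend on the step, and $r$ is $1$-Lipschitz in $s$.

Let $V^*(s)$ be the optimal expected return over $H$ steps. The initial states $s_1^k$ may be chosen adaptively, and the regret is
$$\mathcal R(K)=\sum_{k=1}^K\Big(V^*(s_1^k)-\sum_{h=1}^Hr(s_h^k,a_h^k)\Big).$$
A bound is *horizon-free* if $\mathbb E\mathcal R(K)/H=o(K)$ uniformly in $H$.

Let $\nu_{s,a}$ be the law of the increment $s'-s$ when $s'\sim P(\cdot\,|s,a)$. Fix $\kappa\ge1$ and $p,q\in[1,2]$, and put $p'=p/(p-1)$.

**Assumption 1 (Non-expansion).** For all $s,\bar s\in\mathcal X$ and all $a$,
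$$W_p\big(P(\cdot\,|s,a),P(\cdot\,|\bar s,a)\big)\le(1+\kappa\tau)|s-\bar s|.$$

**Assumption 2 (Small steps).** If $\xi\sim\nu_{s,a}$, then $|\mathbb E\xi|\le\kappa\tau$ and $\mathbb E|\xi|^q\le\kappa\tau$.

**Assumption 3 (Covering dimension).** Some Borel set $\mathcal S\subset\mathcal X$ contains the initial states and satisfies $P(\mathcal S|s,a)=1$ for all $s\in\mathcal S$ and all $a$. For each $\sigma\in(0,1]$, it is covered by at most $\kappa\sigma^{-d}$ balls of radius $\sigma$.

The learner knows $\mathcal X$, $r$ and the numerical parameters, but neither $P$ nor $\mathcal S$. The simplest case is $\mathcal S=\mathcal X\subset\mathbb R^d$. The choice $q=1$ means bounded mean speed, while $q=2$ allows Brownian scaling. Non-expansion in $W_p$ with $p>2$ implies Assumption 1 with $p=2$.

For an example, let $f$ be bounded and Lipschitz, and let $\Psi_a$ be convex and Lipschitz. Let the noise $\omega$ have any action-dependent law with $\mathbb E|\omega|=O(\tau)$. Then
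$$s'=\Pi\big(\operatorname{prox}_{\tau\Psi_a}(s+\tau f(s,a)+\omega)\big)$$
satisfies Assumptions 1 and 2 with $p=2$ and $q=1$. Here $\Pi$ models walls and $\Psi_a=|\cdot|$ models dry friction. Both make the limiting velocity field discontinuous.

## 4 Algorithm

### 4.1 Blocks

For $1\le m\le H$, let $M=\lfloor H/m\rfloor$. A *block* consists of $m$ steps with one action. For a block started at $s$ with action $a$, let $s'$ be its final state and let $R$ be $\tau$ times its total reward. Define $U_{M+1}=0$ and
$$G_i(s,a)=\mathbb E[R+U_{i+1}(s')],\qquad U_i(s)=\max_aG_i(s,a),\qquad i\le M.$$
Thus $HU_1$ is the best return obtainable in $M$ blocks. It equals $V^*$ when $m=1$.

### 4.2 Local estimates of the block values

For $p>1$, set
$$\gamma=qp',\qquad\sigma=K^{-1/(d+2)},\qquad\varepsilon=\sigma^{1/(\gamma+1)},\qquad m=\lceil H\varepsilon^\gamma\rceil .$$
Put $L=e^\kappa$ and $\iota=\log(2AM^2K^3)$. The weights and bonuses are
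$$\alpha_t^l=\frac{M+1}{M+l}\prod_{j=l+1}^t\frac{j-1}{M+j},\qquad b_t=6L\sqrt{\frac{\kappa\iota}{t}}+\frac{2M\iota}{t}+2L\sigma .$$

The algorithm keeps a list of centres. The centre of a state is the oldest one within distance $\sigma$. If there is none, the state becomes a new centre. Each triple $(i,c,a)$ of a stage, a centre and an action has recorded targets $Y_1,\dots,Y_t$. Its estimate is $1$ if $t=0$, and otherwise
$$\widehat G_i(c,a)=\min\Big\{1,\ \sum_{l=1}^t\alpha_t^lY_l+b_t\Big\}.$$

**Algorithm 1.** In each episode:

1. For $i=1,\dots,M$, find the centre $c_i$ of the current state and choose $a_i\in\arg\max_a\widehat G_i(c_i,a)$. Put $\widehat U_i=\widehat G_i(c_i,a_i)$. Play $a_i$ for one block and observe $R_i$.
2. Play arbitrarily for the remaining steps.
3. For each $i$, record the target $R_i+\widehat U_{i+1}$ at $(i,c_i,a_i)$, with $\widehat U_{M+1}=0$.

The algorithm makes at most $\varepsilon^{-\gamma}$ decisions per episode, however large $H$ is.

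## 5 Theoretical guarantee

**Theorem 4.** Under Assumptions 1–3 with $p>1$, Algorithm 1 satisfies, for all $H$, $K$ and $n$,
$$\mathbb E\mathcal R(K)\le C\,H\,K^{1-\frac1{(qp'+1)(d+2)}}\sqrt{\log(2K)},$$
where $C$ depends only on $\kappa,p,q,d$ and $A$.

**Theorem 5.** Let $d\ge3$, $A=3$ and $\kappa\ge6\cdot3^d$. For every learner there are MDPs with the following properties.

(a) For large $K$ and $H=\lceil(8K)^{2/(3d-2)}\rceil$, a deterministic MDP satisfies Assumptions 1–3 for all $p,q$ and has
$$\mathbb E\mathcal R(K)\ge c_d\,HK^{1-\frac1{3d-2}}\big/\log^2K,\qquad c_d>0 .$$

(b) For $p\in[1,2]$ and $H\ge25$ with $H^{d-2}\ge25K$, an MDP satisfies Assumptions 1–3 with this $p$ and all $q$, and has $\mathbb E\mathcal R(K)\ge0.03\,H^{1/p}K$.

(c) For $d>3$, any $K$ and all large $H$, an MDP satisfies Assumptions 1–3 with $p=q=2$, apart from the bound on $|\mathbb E\xi|$, and has $\mathbb E\mathcal R(K)\ge0.03\,HK$.

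Parts (b) and (c) hold even if the learner knows $\mathcal S$.

The proofs are in Appendices C and D. Let $D^*$ be the infimum of all $D$ for which $\mathbb E\mathcal R(K)=O(HK^{1-1/D})$ is attainable uniformly in $H$ and $n$.

**Corollary 6.** Take $d,A,\kappa$ as in Theorem 5. Horizon-free learning, uniformly in $n$, is possible if and only if $p>1$. In that case
$$\max\{3d-2,\ p'(d-2)\}\le D^*\le(qp'+1)(d+2).$$
In particular, $3d-2\le D^*\le3d+6$ when $p=2$ and $q=1$.

*Proof.* Combine Theorem 4 with Theorem 5(a) and (b), taking the smallest admissible $H$ in (b). ∎

Two remarks follow. First, for $p=1$, part (b) gives linear regret for about $H^{d-2}$ episodes. So no algorithm removes the horizon under the usual Wasserstein condition, even with small steps. Second, part (a) shows that the fixed-horizon rate $K^{(d+1)/(d+2)}$ cannot hold uniformly in $H$.

## 6 Technique overview

### 6.1 An action repetition theorem

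**Theorem 7.** Under Assumptions 1 and 2 with $p>1$, for all $s\in\mathcal X$ and $1\le m\le H$,
$$V^*(s)-HU_1(s)\le C\,H\,(Am/H)^{1/(qp')},$$
where $C$ depends only on $\kappa$ and $p$. For $q=1$ the exponent cannot be increased.

An optimal policy may react to every random increment, so a block policy cannot imitate it step by step. We let the block process run ahead instead. Each of its steps produces a *card*, which is a random increment coupled to that step. An optimally controlled *guide* later uses these cards in its own order. A new block is played whenever the guide has no card left for the action it wants. At most $Am$ cards wait at any time.

Coupling the two processes directly would create circular dependence, since they meet the cards in different orders. We therefore fix the law of each block's cards at an *anchor* point. Each process is then compared with a sum of cards, in its own filtration.

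### 6.2 Regret analysis

For $p=2$ and $q=1$, accuracy $\varepsilon$ requires only $M\approx\varepsilon^{-2}$ blocks. The bias per episode is $M\sigma$, so the bandwidth $\sigma\approx\varepsilon^3$ suffices. This is the source of the coefficient $3$.

### 6.3 Lower bound

Take $H\approx\varepsilon^{-2}$. A contracting register of diameter $\varepsilon^2$ can store the recent actions. Its contraction allows a second coordinate to move by about $\varepsilon^3$ per step, in a direction that depends arbitrarily on the register. One word written in the register creates such a displacement, and the next word erases it. The exception is one hidden pair among roughly $\varepsilon^{-3d}$. Repeating that pair accumulates a displacement of about $\varepsilon$.

## 7 Discussion

For time-homogeneous systems with small steps, non-expansion in $W_p$ removes the horizon exactly when $p>1$. This setting drops contraction, but it does not contain the time-dependent model of Long et al. (2026).

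Several gaps remain. For $p=2$ and $q=1$, we determine $D^*$ only within an additive $8$. For $p=q=2$, its leading coefficient lies between $3$ and $5$. The lower bounds use a large ambient dimension, and Theorem 5(a) also uses that $\mathcal S$ is unknown. The optimal exponent for $\mathcal S=\mathcal X\subset\mathbb R^d$ is therefore open. Finally, reflected Brownian motion violates the drift bound at the wall and is not covered.

## Appendix A: A one-step inequality

In Appendices A and B, $C$ depends only on $\kappa$ and $p$. Theorem 7 is trivial if $Am>H$, so assume $Am\le H$. Put
$$\eta=(Am\tau)^{1/q}\in[\tau,1],\qquad\phi(z)=\sqrt{\eta^2+|z|^2},\qquad\psi=\phi^p .$$

**Lemma 8.** There are laws $\mu_{c,a}$ for $c\in\mathbb R^n$, and couplings $\Gamma_{x,c,a}$ of $u\sim\nu_{x,a}$ and $\zeta\sim\mu_{c,a}$ for $x\in\mathcal X$, all measurable in their indices, such that for all $\tilde x,e\in\mathbb R^n$,
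$$\mathbb E\,\psi(x+u-\tilde x-\zeta)\le(1+C\tau)\,\psi(x-\tilde x)+C\tau\eta^{p-2}\phi(\tilde x-c),\tag{1}$$
$$\mathbb E\,\phi(e+\zeta)\le\phi(e)+C\eta/(Am).\tag{2}$$

*Proof.* **Step 1: two estimates for $f=|\cdot|^p$ on $\mathbb R^{n+1}$.** Let $B(v,\theta)=f(v+\theta)-f(v)-\langle\nabla f(v),\theta\rangle$. Then
$$C^{-1}|\theta|^2(|v|+|\theta|)^{p-2}\le B(v,\theta)\le C|\theta|^2(|v|+|\theta|)^{p-2}.\tag{3}$$
Indeed, the eigenvalues of $\nabla^2f(y)$ lie between $p(p-1)|y|^{p-2}$ and $p|y|^{p-2}$. Taylor's formula gives the lower bound, and gives the upper bound when $|\theta|\le|v|/2$. Otherwise each term of $B$ is $O(|\theta|^p)$, which suffices.

Next, if $v\ne0$ and $|w-v|\le|v|/4$, then
$$|B(w,\theta)-B(v,\theta)|\le C\,\frac{|w-v|}{|v|}\,B(v,\theta).\tag{4}$$
By homogeneity, take $|v|=1$. On the segment from $v$ to $w$, the gradient of $B(\cdot,\theta)$ is $\nabla f(y+\theta)-\nabla f(y)-\nabla^2f(y)\theta$. Its norm is $O(|\theta|^2)$ if $|\theta|\le1/2$, and $O(|\theta|)$ otherwise. By (3), it is $O(B(v,\theta))$ in both cases.

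**Step 2: moving the base point.** Let $(x+u,\ \Pi c+\xi)$ be a $W_p$-optimal coupling of $P(\cdot\,|x,a)$ and $P(\cdot\,|\Pi c,a)$. It can be chosen measurably (Villani 2009, Corollary 5.22). Put $v=x-\Pi c$ and $\theta=u-\xi$, viewed in $\mathbb R^n\times\{0\}$. Since $|v|\le1$, the assumptions give
$$\mathbb Ef(v+\theta)-f(v)\le C\tau|v|^p,\qquad|\mathbb E\theta|\le2\kappa\tau,\qquad\mathbb EB(v,\theta)\le C\tau|v|^{p-1}.$$
We claim that for every nonzero $w\in\mathbb R^{n+1}$, with $\rho=|w-v|$,
$$\mathbb Ef(w+\theta)-f(w)\le C\tau|v|^p+\beta\tau\rho\,|w|^{p-2},\tag{5}$$
where $\beta$ depends only on $\kappa$ and $p$. It suffices to bound
$$\langle\nabla f(w)-\nabla f(v),\mathbb E\theta\rangle+\mathbb E[B(w,\theta)-B(v,\theta)]$$
by the last term of (5).

If $\rho\le|v|/4$, then $|w|$ and $|v|$ are comparable, and the claim follows from the Hessian bound and (4).

If $\rho>|v|/4$, then $|v|,|w|\le5\rho$. The gradient term is at most $C\tau\rho^{p-1}\le C\tau\rho|w|^{p-2}$. By (3), $B(w,\theta)\le C(\rho/|w|)^{2-p}B(v,\theta)$, whose mean is at most $C\tau\rho|w|^{p-2}$. This proves (5).

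**Step 3: anchors outside $\mathcal X$.** Let $k=c-\Pi c$ and $h=\beta\tau k/|k|$, with $h=0$ if $k=0$. Define $\zeta=\xi-h$. Its law $\mu_{c,a}$ does not depend on $x$. Let $\Gamma_{x,c,a}$ be the law of $(u,\zeta)$.

Put $z=x-\tilde x$ and $e=c-\tilde x$, so that $z=v-k+e$. Apply (5) with $w=(z+h,\eta)$. Then $f(w+\theta)=\psi(z+u-\zeta)$ and $\rho\le\eta+|k|+|e|+\beta\tau$. Since $\psi$ is convex and $\langle v,k\rangle\le0$,
$$f(w)-\psi(z)\le p|w|^{p-2}\langle z+h,h\rangle\le p\beta\tau|w|^{p-2}\big(-|k|+|e|+\beta\tau\big).$$
When this is added to (5), the coefficient of $|k|$ is negative. Using $|w|\ge\eta\ge\tau$, we obtain
$$\mathbb E\psi(z+u-\zeta)\le\psi(z)+C\tau|v|^p+C\tau\eta^{p-2}\phi(e).$$
Finally, $|v|\le\min\{1,|x-c|\}\le|z|+\min\{1,|e|\}$, so $|v|^p\le2\psi(z)+2|e|$. This proves (1).

For (2), note that $|\nabla\phi|\le1$ and $\|\nabla^2\phi\|\le1/\eta$. Hence, for any $e$,
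$$\phi(e+\xi)-\phi(e)-\langle\nabla\phi(e),\xi\rangle\le\min\{2|\xi|,\ |\xi|^2/(2\eta)\}\le2|\xi|^q\eta^{1-q}.$$
Take expectations, add $|h|\le\beta\tau$, and use $\tau\le\tau\eta^{1-q}=\eta/(Am)$. ∎

## Appendix B: Proof of Theorem 7

**Step 1: the coupling.** Let $\pi^*$ be an optimal Markov policy. We construct a guide $y$, a block process $x$, and two auxiliary points $\tilde y,\tilde x\in\mathbb R^n$. All four start at $s$. For $t=1,\dots,H$, do the following.

1. Put $a_t=\pi_t^*(y_t)$.
2. If no waiting card has label $a_t$, open a block with label $a_t$ and anchor $c=\tilde y_t$. This means repeating the following $m$ times. Draw $(u,\zeta)\sim\Gamma_{x,c,a_t}$ at the current $x$. Add $u$ to $x$ and $\zeta$ to $\tilde x$. Store $\zeta$ as a waiting card with this label and anchor.
3. Remove the oldest waiting card $\zeta$ with label $a_t$, and call its anchor $c_t$. Draw $u$ from its conditional law given $\zeta$ under $\Gamma_{y_t,c_t,a_t}$. Put $y_{t+1}=y_t+u$ and $\tilde y_{t+1}=\tilde y_t+\zeta$.

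At most $Am$ cards wait at any time, and their sum is $\tilde x-\tilde y$. The total number $J$ of cards satisfies $H\le J\le H+Am\le2H$. Write $x_j,\tilde x_j$ for the positions just before the $j$-th card is produced, and $a_j',c_j'$ for its label and anchor.

**Step 2: the marginal laws.** Given everything drawn earlier, each increment of $x$ has the true law $\nu_{x_j,a_j'}$. Its action is fixed during each block, and at least $M$ blocks are opened. The inequalities $G_i\le U_i$ therefore give
$$\mathbb E\sum_{j\le Mm}r(x_j,a_j')\le HU_1(s).\tag{6}$$

Let $\mathcal G_t$ be generated by $y_1,\dots,y_t$ and the cards used before step $t$. The opening times, labels and anchors of all blocks opened through step $t$ are $\mathcal G_t$-measurable. We claim:

> Given $\mathcal G_t$, the cards waiting after item 2 of step $t$ are independent, and each has the law $\mu_{c,a}$ of its block.

This follows by induction. The second marginal of $\Gamma_{x,c,a}$ does not depend on $x$. So the cards of a new block are i.i.d. with law $\mu_{c,a}$, given everything drawn before that block. Passing to $\mathcal G_{t+1}$ reveals one card, selected $\mathcal G_t$-measurably. It also reveals an increment drawn from a kernel that depends only on this card and $\mathcal G_t$. Neither changes the conditional law of the other cards.

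Consequently, given $\mathcal G_t$, the pair $(u,\zeta)$ in item 3 has law $\Gamma_{y_t,c_t,a_t}$. Thus $y$ is a trajectory of $\pi^*$, and
$$\mathbb E\sum_{t\le H}r(y_t,a_t)=V^*(s).\tag{7}$$

**Step 3: the anchors stay close.** Consider the sum of $\phi(\tilde y-c)$ over all waiting cards, where $c$ is the card's anchor. Opening a block adds $m\eta$ to it. Removing the card at step $t$ subtracts $\phi(\tilde y_t-c_t)$. By (2), moving $\tilde y$ then adds at most $C\eta$ in conditional mean, since at most $Am$ terms remain. The sum starts at zero and stays nonnegative, so
$$\mathbb E\sum_{t\le H}\phi(\tilde y_t-c_t)\le\eta\,\mathbb EJ+CH\eta\le CH\eta.\tag{8}$$

Now fix $j$, and consider the $\mathcal G_t$-measurable event that the block containing card $j$ opens at step $t$. On this event, $\tilde x_j-c_j'$ is a sum of at most $Am$ cards that are waiting after item 2 of that step. By the claim and repeated use of (2), the conditional mean of $\phi(\tilde x_j-c_j')$ is at most $C\eta$. Summing over $t$ and $j\le2H$ gives
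$$\mathbb E\sum_{j\le J}\phi(\tilde x_j-c_j')\le CH\eta.\tag{9}$$

**Step 4: conclusion.** Apply (1) to $(y_t,\tilde y_t)$, conditionally on $\mathcal G_t$. Apply it also to $(x_j,\tilde x_j)$ on $\{j\le J\}$, conditionally on everything drawn before card $j$. Both recursions start at $\psi(0)=\eta^p$ and have at most $2H$ steps. By (8) and (9),
$$\mathbb E\psi(y_t-\tilde y_t)\le C\eta^{p-1},\qquad\mathbb E\big[\mathbf 1\{j\le J\}\,\psi(x_j-\tilde x_j)\big]\le C\eta^{p-1}.$$
Jensen's inequality, together with (8) and (9), yields
$$\mathbb E\sum_{t\le H}|y_t-c_t|+\mathbb E\sum_{j\le J}|x_j-c_j'|\le CH\eta^{1/p'}.$$

If step $t$ uses card $j$, then $a_t=a_j'$ and $c_t=c_j'$. Hence
$$r(y_t,a_t)\le r(x_j,a_j')+|y_t-c_t|+|x_j-c_j'|.$$
Each card is used at most once, and $J-Mm\le(A+1)m$. By (6) and (7),
$$V^*(s)\le HU_1(s)+(A+1)m+CH\eta^{1/p'}.$$
Since $(A+1)m\le2H\eta^q\le2H\eta^{1/p'}$, the bound follows. Its optimality is shown at the end of Appendix D. ∎

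## Appendix C: Proof of Theorem 4

We use Lemma 4.1 of Jin et al. (2018) and the normalization of its weights. For $t\ge1$,
$$\sum_{l\le t}\alpha_t^l=1,\qquad\max_l\alpha_t^l\le\frac{2M}t,\qquad\sum_{l\le t}(\alpha_t^l)^2\le\frac{2M}t,\qquad\sum_{t\ge l}\alpha_t^l=1+\frac1M.\tag{10}$$
We also use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by $c$ and has predictable variance at most $v$, then its final value exceeds $\sqrt{2v\iota}+2c\iota/3$ in absolute value with probability at most $2e^{-\iota}$.

**Step 1: the block MDP.** Since $W_1\le W_p$, the map $F\mapsto\tau r+PF$ takes $\ell$-Lipschitz functions to $(\tau+(1+\kappa\tau)\ell)$-Lipschitz functions. Iterating at most $H$ times shows that $G_i$ and $U_i$ are $L$-Lipschitz.

Within a block started at $s$, each step increases the mean squared distance from $s$ by at most $3\kappa\tau$. This uses Assumption 2 and $\operatorname{diam}\mathcal X\le1$. Since $m\tau\le1/M$,
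$$\operatorname{Var}\big(R+U_{i+1}(s')\big)\le2(m\tau)^2+6\kappa L^2m\tau\le8\kappa L^2/M .$$

The centres lie in $\mathcal S$ and are more than $\sigma$ apart. Their number is at most $N=\kappa(2/\sigma)^d=\kappa2^dK\sigma^2$.

**Step 2: a good event.** Index the centres by order of creation. Suppose the $l$-th visit to $(i,c,a)$ occurs in episode $k_l$, starts at $s_l$, earns $R_l$ and ends at $s_l'$. Put $X_l=R_l+U_{i+1}(s_l')-G_i(s_l,a)$, and put $X_l=0$ if there is no such visit. These are martingale differences bounded by $1$.

By (10), Step 1 and a union bound over at most $AM^2K^2$ choices of $(i,c,a,t)$, the inequalities
$$\Big|\sum_{l\le t}\alpha_t^lX_l\Big|\le b_t-2L\sigma$$
all hold with probability at least $1-1/K$. We work on this event.

**Step 3: optimism.** In this appendix, $s_i^k$ and $a_i^k$ denote the initial state and action of block $i$ in episode $k$. Put $\Delta_i^k=\widehat U_i^k-U_i(s_i^k)$. The targets are $Y_l=G_i(s_l,a)+X_l+\Delta_{i+1}^{k_l}$. For every $s$ within $\sigma$ of $c$, it follows that
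$$0\le\sum_l\alpha_t^lY_l+b_t-G_i(s,a)-\sum_l\alpha_t^l\Delta_{i+1}^{k_l}\le2b_t.\tag{11}$$
The left inequality and induction over episodes give $\Delta_i^k\ge0$.

**Step 4: summing the gaps.** Let $g_i^k=U_i(s_i^k)-G_i(s_i^k,a_i^k)\ge0$, and let $t$ count the earlier visits to the triple being played. Set $b_0=1$. The right inequality of (11) gives
$$\Delta_i^k+g_i^k\le2b_t+\sum_{l\le t}\alpha_t^l\Delta_{i+1}^{k_l}.$$
Sum over $k$ and use (10). There are at most $NA$ triples at each stage, so
$$\sum_k(\Delta_i^k+g_i^k)\le E+\Big(1+\frac1M\Big)\sum_k\Delta_{i+1}^k,$$
where $E=C\big(\sqrt{NAK\iota}+NAM\iota\log(eK)+K\sigma\big)$. Multiplying by $(1+1/M)^{i-1}$ and summing over $i$ gives $\sum_{i,k}g_i^k\le eME$.

Now $M\sigma\le\varepsilon$ and $\iota\le C\log(2K)$. Hence
$$ME\le CK\big(\varepsilon\sqrt\iota+\varepsilon^2\iota\log(eK)\big)\le CK\varepsilon\sqrt{\log(2K)}.$$
The complement of the good event adds at most $M\le K\varepsilon$ to the expected sum of gaps. By telescoping, that expected sum equals $\mathbb E\sum_k\big(U_1(s_1^k)-\sum_iR_i^k\big)$.

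If $m=1$, then $HU_1=V^*$. Otherwise $m/H\le2\varepsilon^\gamma$, and Theorem 7 gives $V^*-HU_1\le CH\varepsilon$. In both cases $\mathbb E\mathcal R(K)\le CHK\varepsilon\sqrt{\log(2K)}$. ∎

## Appendix D: Proof of Theorem 5

### D.1 Part (a)

**Construction.** Put
$$b=\Big\lfloor\frac{3d}4\log_2H\Big\rfloor,\qquad N=2^b,\qquad\lambda=\frac{\tau}{b+2},\qquad g=\frac{\lambda}{9\sqrt H},\qquad\varrho=gH .$$
A state consists of a register $v=(w,f)\in[0,1]^b\times[0,1]^{b+1}$ and an offset $o\in\mathbb R^N$ with $|o|\le\varrho$. Its squared norm is $\|v\|^2+|o|^2$, where
$$\|v\|^2=\lambda^2\sum_{i\le b}(b+2-i)w_i^2+\lambda^2\sum_{i\le b+1}(b+2-i)f_i^2 .$$
After rescaling coordinates, this is a compact convex Euclidean set. The register has diameter at most $\tau$, and the whole set has diameter at most $1$. The reward is $|o|$. Every episode starts at $w=0$, $f=e_1$, $o=0$.

The actions are $0$, $1$ and $\#$. A bit $a\in\{0,1\}$ shifts the register:
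$$w'=(a,w_1,\dots,w_{b-1}),\qquad f'=(0,f_1,\dots,f_b).$$
The action $\#$ resets it to $(0,e_1)$.

Index the basis of $\mathbb R^N$ by words in $\{0,1\}^b$, and fix hidden words $k^*$ and $l^*$. Let $T_c$ move a point $z$ straight toward $c$ by the distance $\min\{g,|z-c|\}$. This is the proximal map of $g|\cdot-c|$, so it is non-expansive. When $v$ is a vertex of the cube, the offset is updated by a map $F_{v,a}$ defined as follows.

- *Push.* If $a$ is a bit and $f=e_{b+1}$, apply $T_c$. Here $c=ge_w$ if $w\ne k^*$, and $c=\varrho e_{k^*}$ if $w=k^*$.
- *Pull.* If $a=\#$, write $o=te_{k^*}+o^\perp$ with $o^\perp\perp e_{k^*}$. Apply $T_0$ to $o^\perp$. Apply $T_0$ also to $te_{k^*}$, unless $w=l^*$.
- In all other cases, leave $o$ unchanged.

For general $v$, put
$$F_{v,a}=\mathrm{id}+\sum_{\bar v\text{ vertex}}(1-2|v-\bar v|)_+\,(F_{\bar v,a}-\mathrm{id}),$$
where $|\cdot|$ is the unweighted norm. At most one weight is nonzero.

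**Assumptions 1 and 2.** Each $F_{v,a}$ is non-expansive, preserves the ball, and moves points by at most $\sqrt2g$. It is also $6g$-Lipschitz in $v$ for the unweighted norm. Writing $\Delta$ for the difference between two states, we get
$$\|\Delta v'\|^2\le\|\Delta v\|^2-\lambda^2|\Delta v|^2,$$
$$|\Delta o'|^2\le(|\Delta o|+6g|\Delta v|)^2\le(1+\tau)|\Delta o|^2+72Hg^2|\Delta v|^2 .$$
Since $72Hg^2\le\lambda^2$, the transition map is $(1+\tau)$-Lipschitz. Every step has length at most $2\tau$.

**Assumption 3.** Let $\mathcal S$ be the set of reachable states. It contains at most $(b+2)N$ register values. Its offsets have the form
$$te_{k^*}+ue_k,\qquad k\ne k^*,\quad0\le t\le\varrho,\quad0\le u\le g,\quad tu\le g^2 .$$
Indeed, any two pushes are separated by a pull, which erases $o^\perp$. A push from $t_0e_{k^*}$ toward $ge_k$ produces $t\le t_0$ and $u=g^2/\sqrt{t_0^2+g^2}$.

For large $H$, the parameters satisfy
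$$\varrho\ge\tau,\qquad(b+2)N\varrho\le H^{d-1},\qquad(b+2)N^2\le g^{-d}.$$
We cover $\mathcal S$ by balls of radius $3\delta$, where $\delta\le1$.

- If $\delta\ge\tau$, then $\mathcal S$ lies within $2\tau$ of a segment, and $2/\delta$ balls suffice.
- If $\delta<\tau$, the states with $u\le\delta$ need at most $(b+2)N\cdot2\varrho/\delta\le2\delta^{-d}$ balls.
- States with $u>\delta$ exist only if $\delta<g$. They lie in $(b+2)N^2$ rectangles with sides $g^2/\delta$ and $g$. These need at most $g^{-d}\cdot4(g/\delta)^3\le4\delta^{-d}$ balls.

So Assumption 3 holds with $\kappa=6\cdot3^d$.

**Regret.** An informed policy writes $k^*$, writes $l^*$, plays $\#$, and repeats. Each cycle takes $2b+1$ steps and adds $ge_{k^*}$ to the offset. Thus $V^*\ge H\varrho/(10(b+2))$ for large $H$.

Compare this with the null system, in which every push has target $ge_w$ and every pull is $T_0$. Its offset is always $0$ or some $ge_k$, so each episode earns at most $Hg=\varrho$. The two systems give identical observations until $\#$ is played with $w=l^*$ and $o=ge_{k^*}$.

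A run in the null system tests at most $KH$ of the $N^2$ pairs, and $N^2\ge H^{3d/2}/4\ge2KH$. Hence some pair remains untested with probability at least $1/2$. Regret is nonnegative in a deterministic MDP. For that pair and large $H$,
$$\mathbb E\mathcal R(K)\ge\frac{KH\varrho}{40(b+2)}=\frac{KH}{360(b+2)^2\sqrt H}.$$
Substituting the value of $H$ proves (a).

### D.2 Parts (b) and (c)

**Construction.** Take $\ell=\tau$ in (b) and $\ell=\sqrt\tau$ in (c). Put $N=\lfloor\ell^{1-d}\rfloor$ and $\epsilon=\ell\tau^{-1/p}/2$. In both cases $\epsilon\le1/2$ and $N\ge10KH$. Call $\ell e_1,\dots,\ell e_N$ the *nodes*, and let
$$\mathcal X=\operatorname{conv}(\text{nodes})\times[0,1/2],\qquad\mathcal S=\text{nodes}\times[0,1/2].$$
The reward at $s=(x,u)$ is $u$. Each episode starts at a uniform node with $u=0$.

Give the nodes independent uniform hidden bits. Let $Z_a$ be the set of points $(x,0)$ for which $x$ is a node with bit $a$. Put $\chi_a(s)=(\ell-\operatorname{dist}(s,Z_a))_+$.

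Action $2$ leaves the state unchanged. Under $a\in\{0,1\}$, the next $x$ is a uniform node. Independently,
$$u'=\begin{cases}\tau^{-1/p}\chi_a(s)/2&\text{with probability }\tau,\\(u-\ell)_+&\text{otherwise.}\end{cases}$$

**Assumptions.** Using the same randomness at two states gives
$$W_p\le|\Delta\chi_a|+|\Delta(u-\ell)_+|\le|\Delta s|.$$
For the last inequality, both functions are $1$-Lipschitz, and they vanish on opposite sides of the hyperplane $u=\ell$.

In (b), $\mathbb E|\xi|\le3\tau$. In (c), $\mathbb E|\xi|^2\le4\tau$. The set $\mathcal S$ is covered by $2/\delta$ balls of radius $2\delta$ if $\ell\le\delta\le1$. If $\delta<\ell$, it is covered by $2N/\delta\le2\delta^{-d}$ such balls.

**Regret.** An informed policy plays the current node's bit until $u=\epsilon$, and then stays. For $H\ge25$, it earns
$$\epsilon\sum_{h=1}^H\big(1-(1-\tau)^{h-1}\big)=\epsilon H(1-\tau)^H\ge0.36\,\epsilon H.$$

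Now consider any learner. Each newly drawn node has appeared before with probability at most $KH/N\le0.1$. Otherwise its bit is independent of the history. So the learner plays the correct bit at that draw with probability at most $0.6$.

The coordinate $u$ never exceeds $\epsilon$. It becomes positive only when a correct bit coincides with the independent event of probability $\tau$. Only the first $h-1$ draws of an episode can be acted on before step $h$, so $\mathbb Eu_h\le0.6\,\epsilon\tau(h-1)$. Each episode therefore earns at most $0.3\,\epsilon H$ in expectation.

Hence $\mathbb E\mathcal R(K)\ge0.06\,\epsilon HK$ for some fixed assignment of bits. This is (b) and (c). ∎

**Optimality in Theorem 7.** Use the same MDP with $\ell=\tau$, two nodes of opposite bits, and $m=10$. After the first step of a block, the held action is correct with probability at most $1/2$. So the expected number of correct bits before step $h$ is at most $0.55(h-1)+1/2$. It follows that $HU_1\le0.3\,\epsilon H$ for $H\ge25$. Thus $V^*-HU_1\ge0.03\,H\cdot H^{-1/p'}$, which matches the exponent for $q=1$.
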